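# Logarithmically Many Batches Are Necessary and Sufficient for Optimizing Cascade Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade process is a chain of $N$ stages, each of which transforms the output of its predecessor under its own $D$ control parameters. Existing methods optimize such a process one run at a time, although a production line handles whole lots at once. We ask how many batches of runs are needed. For noiseless observations and stages in a Matérn reproducing kernel Hilbert space of non-integer smoothness $\nu>1$, we prove that $\Theta(\log N)$ batches are necessary and sufficient to attain the best regret rate of fully sequential methods. For scalar outputs the number is $\log_\nu N+O(1)$. If moreover $\nu<2$, then $r$ batches reduce the effective dimension of the problem to $ND/(\nu+\nu^2+\dots+\nu^r)+O(D)$, and no further. For $\nu>2$ we determine the leading term within a factor $3/2$. The lower bounds allow decisions in the middle of a run, as well as suspension. In contrast, if intermediate products can be reused, one batch suffices.

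## 1 Introduction

A semiconductor wafer passes through a long sequence of processing steps, and it does so as part of a lot. Adding wafers to a lot costs material, whereas waiting for another lot costs a whole production cycle. The number of lots is therefore a resource distinct from the number of experiments.

Kusakawa et al. (2022) modeled such a line as a cascade process, in which each stage receives its own controls and the observed output of the preceding stage. They proved convergence for a Bayesian optimization (BO) method that models each stage by a Gaussian process (GP). Their bounds involve the information gain of single stages instead of that of all $ND$ controls together. Their method, however, updates its model after every run.

In this study, we ask how much of this adaptivity is necessary. For a single noiseless black-box function, none is needed, because a fixed grid attains the minimax rate (Bull, 2011). In a cascade, a stage can be examined only at inputs that the earlier stages deliver. This suggests learning one stage per batch, which takes $N$ batches.

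Our main contribution is to show that the correct number is logarithmic in $N$. The mechanism is extrapolation. If the observed inputs of a stage cover its reachable interval up to a margin $\delta$, the stage can be predicted with error about $\delta^\nu$. The next batch can then reduce the margin to about $\delta^\nu$, at all stages simultaneously. The difficulty is that a reachable set may be shorter than $\delta$, or thin in some direction, so that nearby observations do not determine derivatives. We overcome this with experimental designs whose size exponents do not depend on $N$, and we prove matching lower bounds.

**Related Studies.** BO for cascades and function networks was studied by Dai Nguyen et al. (2016) and Astudillo and Frazier (2021). Regret bounds were given by Kusakawa et al. (2022), Sussex et al. (2023), and Xu et al. (2023), and reusable intermediate outputs were considered by Buathong et al. (2024). These methods are sequential. The closest theoretical study is that of Li and Scarlett (2024), who gave lower bounds, a sequential method, and a non-adaptive method for noiseless Matérn chains. In their model, controls enter only the first stage, so the search space does not grow with $N$. To our knowledge, the number of batches needed with controls at every stage has not been studied.

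For a single noisy function, $O(\log\log T)$ batches give nearly optimal cumulative regret in $T$ evaluations (Li and Scarlett, 2022). In reinforcement learning with horizon $N$ and polynomial batch sizes, nearly $N$ batches are necessary, and layer-by-layer exploration nearly matches this (Huang et al., 2022; Zhang et al., 2022). Those models have no spatial smoothness. Our criterion also differs, since we fix $N$ and ask for the exponent of the regret in the batch size.

Our lower bound hides one piece of information per batch, as in those studies, in Nemirovski (1994), and in the nested smooth perturbations of Loginov et al. (2026). Its first block resembles constructions for composite and ridge functions (Juditsky et al., 2009; Mayer et al., 2015). The classical tools behind our designs are credited in Section 3.1.

## 2 Preliminaries

### 2.1 Cascade Process Optimization in Batches

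Let $X=[0,1]^D$, let $M$ be the output dimension of a stage, and put $d=M+D$. Stage $n$ is an unknown function $f_n:\mathbb R^M\times\mathbb R^D\to\mathbb R^M$. For $\boldsymbol x=(x_1,\dots,x_N)\in X^N$, define

$$y_0=0,\qquad y_n(\boldsymbol x)=f_n(y_{n-1}(\boldsymbol x),x_n).$$

The objective $F(\boldsymbol x)$ is the first coordinate of $y_N(\boldsymbol x)$. A *run* reveals $y_1,\dots,y_N$ without noise. We also regard $y_n$ as a function of the prefix $(x_1,\dots,x_n)$, and we run a prefix by padding it with zeros.

A policy performs $r$ successive batches of at most $T$ runs each and then recommends a point $\hat{\boldsymbol x}$. It is *open-loop* if all controls of a batch are fixed before the batch starts. In a *closed-loop* policy, the runs of a batch pass through the stages together. Their controls at stage $n$ may depend on everything observed so far, including the outputs of stages $1,\dots,n-1$ in the current batch.

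Let $\mathcal R_r(T)$ be the minimax value of $\mathbb E[\max F-F(\hat{\boldsymbol x})]$ over randomized closed-loop policies, for the function class defined below. The *effective dimension* with $r$ batches is

$$d_r=\inf\{s>0:\ \mathcal R_r(T)=O(T^{-\nu/s})\text{ as }T\to\infty\}.$$

A grid that ignores the cascade structure corresponds to dimension $ND$. Multiplying $T$ by a constant affects none of our rates.

### 2.2 GP Models

Let $\mathcal H$ be the reproducing kernel Hilbert space of a Matérn kernel $k$ of smoothness $\nu$ on $\mathbb R^d$, with $k(z,z)=1$.

**Regularity Assumptions.** Every coordinate of every $f_n$ has $\mathcal H$-norm at most $B>0$. Hence all outputs lie in $[-B,B]^M$. Unless stated otherwise, $\nu=q+\beta$ with an integer $q\ge1$ and $0<\beta<1$. We put $p=\min\{\nu,2\}$.

Constants $C,c>0$ may depend on $N,r,M,D,B$ and the kernel. They do not depend on the stage functions, on $T$, or on accuracy parameters.

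The space $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm (Wendland, 2005, Corollary 10.13). We use the following standard facts (Triebel, 1983).

- **(H1)** $\|g\|_{C^\nu}\le C\|g\|_{\mathcal H}$, where the $C^\nu$-norm bounds the suprema and $\beta$-Hölder constants of all derivatives of order at most $q$. Since $\nu>1$, products and compositions preserve boundedness in $C^\nu$. Such functions are Lipschitz and have $(p-1)$-Hölder gradients.
- **(H2)** For fixed $\psi\in C_c^\infty(\mathbb R^d)$, multiplication by $\psi$ is bounded on $\mathcal H$, and $\|\psi((\cdot-z)/\rho)\|_{\mathcal H}\le C\rho^{-\nu}$ for $0<\rho\le1$. This also holds for integer $\nu$.

A *predictor* for the first $n$ stages is a family of known maps $\hat y_m:X^m\to[-B,B]^M$, $m\le n$, with $\hat y_0=0$. It has *accuracy* $\delta$ if $|y_m-\hat y_m|\le\delta$ everywhere. When $n=N$, maximizing the predicted objective to within $\delta$ gives regret at most $3\delta$.

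Let $\mu_m$ be the noiseless GP posterior mean of stage $m$. It interpolates the data, and its coordinates have norm at most $B$. The *mean predictor* $\hat y_m=\mu_m(\hat y_{m-1},x_m)$, also used by Kusakawa et al. (2022), therefore satisfies

$$|y_m-\hat y_m|\le|(f_m-\mu_m)(y_{m-1},x_m)|+C|y_{m-1}-\hat y_{m-1}|.\tag{1}$$

## 3 Proposed Method

The method repeatedly improves a predictor. We first introduce three designs and then build two improvement steps from them. Both steps are deterministic and open-loop. All proofs are in the Appendix.

### 3.1 Experimental Designs

The first design is a cellwise barycentric spanner (Awerbuch and Kleinberg, 2008).

**Lemma 3.1 (Local design).** Let $Z$ be any subset of a fixed bounded cube in $\mathbb R^j$, and let $0<w\le1$. There are at most $Cw^{-j}$ points $\zeta\in Z$ and weights $a_\zeta(z)$ such that, for all $z\in Z$ and $g\in C^\nu$,

$$\Big|g(z)-\sum_\zeta a_\zeta(z)g(\zeta)\Big|\le Cw^\nu\|g\|_{C^\nu}.$$

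Moreover, $\sum_\zeta|a_\zeta(z)|\le C$, and $a_\zeta(z)=0$ unless $|\zeta-z|\le Cw$.

The second is the construction of Smolyak (1963), which we need only in a crude form.

**Lemma 3.2 (Sparse grid).** Let $K_1,\dots,K_n$, $n\le N$, be fixed bounded boxes of dimension at most $d$, and let $0<\eta\le1$. There are at most $C\eta^{-2d/\beta}$ points $\gamma\in\prod_lK_l$ and weights with $\sum_\gamma|s_\gamma(z)|\le C\log^N(e/\eta)$ such that

$$\Big\|\bigotimes_l\phi_l(z_l)-\sum_\gamma s_\gamma(z)\bigotimes_l\phi_l(\gamma_l)\Big\|\le C\eta\prod_l\|\phi_l\|_{C^\beta}$$

for all $z\in\prod_lK_l$ and all maps $\phi_l$ from $K_l$ to Hilbert spaces.

The third is a stable version of the comparison between approximation by arbitrary subspaces and by subspaces spanned by samples (see Wojtaszczyk, 2015).

**Lemma 3.3 (Hilbert design).** Let $\Phi$ be a bounded map from a set $\Omega$ to a Hilbert space. Suppose that its image lies within distance $\varepsilon>0$ of a subspace of dimension at most $Q$, where $Q\ge1$ is an integer. There are at most $2Q$ points $\xi\in\Omega$ and weights such that, for all $x\in\Omega$,

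$$\Big\|\Phi(x)-\sum_\xi\omega_\xi(x)\Phi(\xi)\Big\|\le4\varepsilon,\qquad \sum_\xi\omega_\xi(x)^2\le16.$$

### 3.2 Sweep Step for Scalar Outputs

Let $M=1$. Suppose that we have a predictor of accuracy $\delta\in(0,1]$ for the first $n\ge0$ stages. The sweep step improves it and extends it to $n'\le N-n$ further stages, using one batch.

We first form lists $\mathcal L_m\subset X^m$ of candidates for the maximizer and minimizer of $y_m$.

- The list $\mathcal L_0$ contains only the empty prefix.
- For $1\le m\le n$, the list $\mathcal L_m$ consists of at most $C/\delta$ prefixes whose predicted values are $\delta$-dense in the range of $\hat y_m$.
- For $n<m\le n+n'$, put $\mathcal L_m=\mathcal L_n\times X_\delta^{m-n}$. Here $X_\delta$ is the uniform grid on $X$, boundary included, of mesh $1/\lceil\delta^{-1/p}\rceil$.

For each $0\le m<l\le n+n'$, take the sparse grid with $\eta=\delta^\nu$ on $([0,1]\times X)\times X^{l-m-1}$. For each of its points $((t,x_{m+1}),x_{m+2},\dots,x_l)$ and each $\xi\in\mathcal L_m$, run

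$$(t\xi,\ x_{m+1},\dots,x_l).$$

Thus the first $m$ controls sweep the segment from the origin to $\xi$. Put $A=1+2\nu d/\beta$.

**Theorem 3.4.** The sweep step uses at most $C\delta^{-A-n'D/p}$ runs. Afterwards, the mean predictor has accuracy $C\delta^\nu\log^N(e/\delta)$ for the first $n+n'$ stages.

### 3.3 Linearization Step for General Outputs

For $M\ge2$, a reachable set cannot be described by its endpoints. We instead linearize the cascade around the predicted inputs $\hat z_n(\boldsymbol x)=(\hat y_{n-1}(\boldsymbol x),x_n)$. The step takes two batches.

The first batch runs prefixes whose predicted inputs form a local design at each stage, with $w=T^{-1/d}$. Given these observations, the prediction error is nearly linear in tensor products of the unknown stage functions. The second batch is a Hilbert design for this linear model, which is written out in Appendix C.

**Theorem 3.5.** Let $M\ge1$ and $\kappa=\beta^2/(2\nu d)$. Suppose that a predictor for all $N$ stages has accuracy $\delta\in[T^{-\nu/d},1]$. Then two batches of at most $CT$ runs yield a predictor of accuracy $C(\delta^{1+\kappa}+T^{-\nu/d})$.

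The essential point is that neither $A$ nor $\kappa$ depends on $N$.

## 4 Theoretical Results

We begin with lower bounds. Define

$$S_r=1+\nu+\dots+\nu^{r-1},\qquad W_r=p\nu^{r-1}+S_r-1.$$

**Theorem 4.1.** Let $M\ge1$ and $\nu\ge1$, with integer $\nu$ allowed.

(a) If $N\ge r+2$, then $\mathcal R_r(T)\ge cT^{-\nu/s}$ with $s=(N-r-1)D/W_r$.

(b) If $N\ge M+1$, every policy that evaluates the last stage at most $T$ times has worst-case expected regret at least $cT^{-\nu/d}$, even if it is fully sequential.

Part (b) is the usual bump bound (Bull, 2011) and serves as our benchmark. Part (a), together with the sweep step, gives the trade-off between batches and regret.

**Theorem 4.2.** Let $M=1$. For all $N$ and $r$,

$$\frac{ND}{W_r}-2D\ \le\ d_r\ \le\ \frac{ND}{pS_r}+A+D.$$

In particular, for $1<\nu<2$,

$$d_r=\frac{ND}{\nu+\nu^2+\dots+\nu^r}+O(D),$$

where the implied constant depends only on $\nu$. For $\nu>2$, the two leading terms differ by a factor of at most $3/2$, and they coincide when $r=1$.

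Let $r^*(N)$ be the least $r$ for which $\mathcal R_r(T)=O(T^{-\nu/d})$. Our main result determines its growth.

**Theorem 4.3.** For every $M\ge1$, we have $r^*(N)=\Theta(\log N)$ as $N\to\infty$. For $M=1$,

$$r^*(N)=\log_\nu N+O(1).$$

The implied constants depend only on $\nu$, $M$ and $D$. The upper bounds are attained by deterministic open-loop policies.

Thus, for scalar outputs, randomization and decisions in the middle of a run save at most a bounded number of batches.

Smoothness beyond Lipschitz continuity is essential. At $\nu=1$, Theorem 4.1(a) gives $d_r\ge(N-r-1)D/r$. A number of batches proportional to $N$ is then necessary even to keep the effective dimension bounded.

## 5 Extensions

Kusakawa et al. (2022) also introduced a suspension setting, in which intermediate outputs are stored as *stocks* and processed later. Their experiments compared stocks that can be used once with stocks that can be reused. The number of batches separates these two models.

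**Formulation.** A batch is now a pass over $n=1,\dots,N$. At stage $n$, the policy makes at most $T$ simultaneous evaluations of $f_n$, each on an available stock from stage $n-1$. The initial value $y_0$ is always available, and unused stocks remain for later batches. An evaluation consumes a single-use stock but does not consume a reusable one.

**Theorem 5.1.** With single-use stocks, Theorems 4.1–4.3 hold unchanged. With reusable stocks, one batch attains regret $O(T^{-\nu/d})$ for all $N$ and $M$, and only $O(T^{M/d})$ stocks need to be carried from each stage to the next.

## Conclusion

The optimal regret rate for a smooth noiseless cascade can be reached in logarithmically many batches, and fewer do not suffice. Feedback within a run and suspension do not change this conclusion, whereas reusable stocks reduce the number of batches to one.

These results concern rates in $T$ for each fixed $N$. We have not optimized the constant factors, which depend on $N$, or the cost of computing the designs. The exact leading term of $d_r$ for $\nu>2$ and $r\ge2$ remains open, as does the coefficient of $\log N$ for vector outputs.

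# Appendix

## A Construction of the Designs

**Proof of Lemma 3.1.** Partition the cube into at most $Cw^{-j}$ cells of side at most $w$. In each cell, associate with every point of $Z$ its vector of monomials of degree at most $q$. These vectors span a space of bounded dimension. Choose a basis among them whose volume is at least half the supremum.

By Cramer's rule, every other vector in the cell has coefficients of absolute value at most $2$ in this basis. Use these coefficients as weights. They reproduce polynomials of degree at most $q$, so Taylor's theorem at $z$ gives the error bound. ∎

**Proof of Lemma 3.2.** On each box, let $\pi_j$ be rounding to a grid of mesh of order $2^{-j}$. Put $\phi_l^0=\phi_l\circ\pi_0$ and $\phi_l^j=\phi_l\circ\pi_j-\phi_l\circ\pi_{j-1}$ for $j\ge1$. After normalizing the $C^\beta$-norms, we have $\|\phi_l^j\|_\infty\le C2^{-\beta j}$ and

$$\bigotimes_l\phi_l(z_l)=\sum_{j_1,\dots,j_n\ge0}\ \bigotimes_l\phi_l^{j_l}(z_l).$$

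Keep the terms with $\sum_lj_l\le L$, where $L=\lceil\frac4{3\beta}\log_2(1/\eta)\rceil$. The omitted terms have total norm at most

$$C\sum_{t>L}(t+1)^n2^{-\beta t}\le C2^{-3\beta L/4}\le C\eta.$$

The retained terms expand into at most $2^n(L+1)^n$ signed evaluations, which bounds the weights. Each evaluation lies on a fixed product grid with at most $C2^{dL}$ points. Hence the number of points is at most $C(L+1)^n2^{dL}\le C2^{3dL/2}\le C\eta^{-2d/\beta}$. ∎

**Proof of Lemma 3.3.** A selected point can represent itself, so assume $|\Omega|>2Q$. Define $\Psi(x)=(\Phi(x),\varepsilon\mathbf 1_x)$, where $\mathbf 1_x$ is the unit vector of $\ell_2(\Omega)$ at $x$. These vectors are linearly independent and lie within $\sqrt2\varepsilon$ of a subspace $V$ of dimension at most $Q$.

Choose $\xi_1,\dots,\xi_{2Q}$ so that the Gram matrix $G$ of the $\Psi(\xi_i)$ has at least half the supremal determinant. For an unselected $x$, let $\sigma$ be the distance from $\Psi(x)$ to their span. The squared distance from $\Psi(\xi_i)$ to the span of the others is $1/(G^{-1})_{ii}$. Replacing $\xi_i$ by $x$ therefore multiplies the determinant by at least $\sigma^2(G^{-1})_{ii}$. This factor is at most $2$, and so

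$$\sigma^2\operatorname{tr}G^{-1}\le4Q.$$

Projection onto $V$ and $V^\perp$ gives $G=G_1+G_2$, with both terms positive semidefinite, $\operatorname{rank}G_1\le Q$, and $\operatorname{tr}G_2\le4Q\varepsilon^2$. Take orthonormal $u_1,\dots,u_Q\in\ker G_1$. Two applications of the Cauchy–Schwarz inequality give

$$\operatorname{tr}G^{-1}\ge\sum_{j=1}^Q\frac1{u_j^\top Gu_j}\ge\frac{Q^2}{\operatorname{tr}G_2}\ge\frac Q{4\varepsilon^2}.$$

Hence $\sigma\le4\varepsilon$. The coefficients $\omega_i$ of the orthogonal projection of $\Psi(x)$ satisfy

$$\sigma^2=\Big\|\Phi(x)-\sum_i\omega_i\Phi(\xi_i)\Big\|^2+\varepsilon^2\Big(1+\sum_i\omega_i^2\Big),$$

which proves both claims. ∎

## B Analysis of the Sweep Step

Throughout this section, $M=1$ and $I_m=y_m(X^m)$, which is a compact interval. We first check that the lists contain near-extremal prefixes.

**Lemma B.1.** There is $u=C\delta$ such that, for $1\le m\le n+n'$, each endpoint of $I_m$ is within $u$ of $y_m(\xi)$ for some $\xi\in\mathcal L_m$.

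**Proof.** For $m\le n$, the values $y_m(\xi)$ are $3\delta$-dense in $I_m$.

For $m>n$, take a maximizer or minimizer of $y_m$ and round its controls $x_{n+1},\dots,x_m$ to $X_\delta$. A coordinate that moves was interior to $[0,1]$, so the corresponding partial derivative vanishes. By (H1), the value changes by at most $C(\delta^{1/p})^p=C\delta$. Next, replace the first $n$ controls by an element of $\mathcal L_n$ that changes $y_n$ by at most $3\delta$. The later stages are Lipschitz, so $y_m$ again changes by at most $C\delta$. ∎

**Proof of Theorem 3.4.** Each list has at most $C\delta^{-1-n'D/p}$ elements, and each sparse grid has at most $C\delta^{-2\nu d/\beta}$ points. This gives the number of runs.

Fix $l\le n+n'$ and put

$$g=f_l-\mu_l,\qquad H(\boldsymbol x)=g(y_{l-1}(\boldsymbol x),x_l),\qquad \epsilon=\delta^\nu\log^N(e/\delta).$$

The function $g$ is bounded in $C^\nu$, and $H$ vanishes on every run performed. By (1), it suffices to prove $|H|\le C\epsilon$ everywhere.

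Let $m$ be the largest index in $\{1,\dots,l-1\}$ with $|I_m|\ge3u$, and let $m=0$ if there is none. The policy need not know $m$, since the batch covers all pairs $(m,l)$.

*Step 1: the short intervals.* We claim that

$$|H(t\xi,x_{m+1},\dots,x_l)|\le C\epsilon\tag{2}$$

for all $\xi\in\mathcal L_m$, $t\in[0,1]$, and $x_{m+1},\dots,x_l\in X$.

If $m=l-1$, then $H(t\xi,x_l)$ is a bounded Lipschitz function of $(t,x_l)$ that vanishes on the sparse grid. Lemma 3.2 gives (2).

Otherwise, we use a truncated Carleman linearization. For $m<j<l$, choose $o_j\in I_j$ and put

$$v_j=\big(1,\ y_j-o_j,\ \dots,\ (y_j-o_j)^q\big)^\top.$$

Here $|y_j-o_j|<3u$ for all controls. Expand $y\mapsto(f_j(y,x_j)-o_j)^i$ at $o_{j-1}$ and $y\mapsto g(y,x_l)$ at $o_{l-1}$, each to order $q$. This gives

$$v_j=P_j(x_j)v_{j-1}+O(\delta^\nu)\quad(m+2\le j<l),\qquad H=P_l(x_l)v_{l-1}+O(\delta^\nu).$$

The entries of the matrices $P_j$ are Taylor coefficients of order at most $q$ of functions bounded in $C^\nu$. They are therefore bounded in $C^\beta$ as functions of $x_j$. It follows that

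$$H=P_l(x_l)\cdots P_{m+2}(x_{m+2})\,v_{m+1}+O(\delta^\nu).$$

At the prefix $t\xi$, the vector $v_{m+1}$ is bounded and Lipschitz in $(t,x_{m+1})$. The matrix product is thus a sum of at most $C$ products of the form treated in Lemma 3.2. On the sparse grid it is $O(\delta^\nu)$, because $H$ vanishes there. Lemma 3.2 with $\eta=\delta^\nu$ gives (2).

If $m=0$, then (2) covers all controls and the proof is complete.

*Step 2: the last long interval.* Suppose $m\ge1$ and fix $x_{m+1},\dots,x_l$. Then $H=h(y_m)$ for a function $h$ bounded in $C^\nu(\mathbb R)$.

The set $\{y_m(t\xi):t\in[0,1],\ \xi\in\mathcal L_m\}$ is connected, because all segments contain the origin. By Lemma B.1, it contains

$$J=[\min I_m+u,\ \max I_m-u],$$

which has length at least $u$. Hence $|h|\le C\epsilon$ on $J$ by (2).

Any $y\in I_m\setminus J$ is within $u$ of a subinterval of $J$ of length $u$. Extrapolate to $y$ from $q+1$ equally spaced nodes spanning that subinterval. The Lagrange weights are bounded in terms of $q$ alone, and they reproduce the Taylor polynomial of $h$ at $y$. Therefore $|h(y)|\le C(\epsilon+u^\nu)\le C\epsilon$. ∎

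## C Analysis of the Linearization Step

**Proof of Theorem 3.5.** Put $w=T^{-1/d}$ and $\tau=\delta^{1+\beta/\nu}$, and define

$$e_n=y_n-\hat y_n,\qquad J_n(\boldsymbol x)=\partial_yf_n(\hat z_n(\boldsymbol x)).$$

Since $w^\nu\le\delta\le1$, we have $\delta^p\le\tau$ and $\delta w^\beta\le\tau$.

*The first batch.* For each $n$, apply Lemma 3.1 to $\hat z_n(X^n)$. For each selected point, choose a prefix $\xi$ that has it as predicted input, and run $\xi$. This takes at most $CT$ runs. Denote the weights by $a_{n,\xi}(\boldsymbol x)$ and define

$$
\begin{aligned}
b_n(\boldsymbol x)&=\sum_\xi a_{n,\xi}(\boldsymbol x)\,y_n(\xi)-\hat y_n(\boldsymbol x),\\
\bar e_n(\boldsymbol x)&=\sum_\xi a_{n,\xi}(\boldsymbol x)\,e_{n-1}(\xi),\\
E_n(\boldsymbol x)&=f_n(\hat z_n(\boldsymbol x))-\sum_\xi a_{n,\xi}(\boldsymbol x)\,f_n(\hat z_n(\xi)).
\end{aligned}
$$

The functions $b_n$ and $\bar e_n$ are known after this batch. Lemma 3.1 gives $|\bar e_n|\le C\delta$ and $|E_n|\le Cw^\nu$.

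Taylor's theorem gives

$$y_n(\boldsymbol x)=f_n(\hat z_n(\boldsymbol x))+J_n(\boldsymbol x)e_{n-1}(\boldsymbol x)+O(\tau).$$

The same expansion holds at every $\xi$ with $a_{n,\xi}(\boldsymbol x)\ne0$. There we may replace $J_n(\xi)$ by $J_n(\boldsymbol x)$, since they differ by at most $Cw^\beta$. Subtracting the weighted sum of these expansions, we obtain

$$e_n=b_n+E_n+J_n(e_{n-1}-\bar e_n)+O(\tau).$$

In particular, $|b_n|\le C\delta$. Iterating from $e_0=0$ yields

$$e_n=\sum_{m=1}^nJ_n\cdots J_{m+1}\,\big(b_m-J_m\bar e_m+E_m\big)+O(\tau).\tag{3}$$

*The linear model.* Let $\phi_j(z)\in\mathcal H$ represent the functional $g\mapsto\partial_jg(z)$. By (H1) and duality, $\phi_j$ is bounded and $\beta$-Hölder as a map into $\mathcal H$. If $f_{l,i}$ is the $i$th coordinate of $f_l$, then

$$(J_l)_{ij}=\langle f_{l,i},\phi_j(\hat z_l)\rangle,\qquad (E_m)_i=\langle f_{m,i},\varrho_m\rangle,$$

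where

$$\varrho_m(\boldsymbol x)=k(\cdot,\hat z_m(\boldsymbol x))-\sum_\xi a_{m,\xi}(\boldsymbol x)\,k(\cdot,\hat z_m(\xi)).$$

The map $\varrho_m$ is known, and $\|\varrho_m\|_{\mathcal H}\le Cw^\nu$ by Lemma 3.1 and duality.

Fix $n$ and a coordinate $e$ of $e_n$. Expanding (3) in coordinates produces at most $C$ terms. Each is a product of Jacobian entries from distinct stages, possibly none, and one further factor. The further factor is either

1. a known scalar of size at most $C\delta$, coming from $b_m$ or $-\bar e_m$, or
2. a coordinate of $E_m$.

A product of inner products is an inner product of tensors. Each term therefore pairs a known tensor with a tensor product of functions $f_{l,i}$, and the latter does not depend on $\boldsymbol x$. Taking the direct sum over the terms, we obtain

$$e(\boldsymbol x)=\langle\Theta,\Phi(\boldsymbol x)\rangle+O(\tau),\qquad\|\Theta\|\le C,\tag{4}$$

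where $\Phi$ is known and bounded on $X^n$.

Let $\eta=\delta^\kappa$. A component of $\Phi$ of the first kind is a scalar of size at most $C\delta$ times a tensor product of vectors $\phi_j(\hat z_l)$. By Lemma 3.2, it lies within $C\delta\eta$ of a fixed subspace of dimension at most $C\eta^{-2d/\beta}$. A component of the second kind has norm at most $Cw^\nu$. Hence Lemma 3.3 applies to $\Phi$ with

$$\varepsilon=C(\delta^{1+\kappa}+w^\nu),\qquad Q\le C\delta^{-\beta/\nu}\le Cw^{-\beta}\le CT.$$

*The second batch.* Run the prefixes supplied by Lemma 3.3, for every $n$ and every coordinate. This reveals the values $e(\xi)$. The weights have $\ell_1$-norm at most $4\sqrt{2Q}$, so (4) gives

$$\Big|e(\boldsymbol x)-\sum_\xi\omega_\xi(\boldsymbol x)e(\xi)\Big|\le C\varepsilon+C\tau\sqrt Q\le C\big(\delta^{1+\kappa}+w^\nu+\delta^{1+\beta/(2\nu)}\big).$$

The last term is at most the first, since $\kappa\le\beta/(2\nu)$. Add the weighted sum to the corresponding coordinate of $\hat y_n$ and clip the result to $[-B,B]$. Clipping does not increase the error, so this is the required predictor. ∎

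## D Lower Bounds

**Proof of Theorem 4.1(a).** We divide the stages into blocks. A run will see the relevant part of a block only if it has guessed hidden controls throughout all earlier blocks.

*Blocks and scales.* Take consecutive blocks of lengths

$$n_1=\lceil ps\nu^{r-1}/D\rceil,\qquad n_i=\lceil s\nu^{r+1-i}/D\rceil\quad(2\le i\le r).$$

Their total length is at most $sW_r/D+r=N-1$. The remaining stages form block $r+1$.

For a constant $0<\alpha\le1/(4ND)$ fixed below, define widths $\rho_i$ and heights $h_i$ by

$$\frac1{\rho_1}=\big\lceil(2rT)^{\nu^{1-r}/(ps)}\big\rceil,\quad h_1=\alpha\rho_1^p,\qquad \frac1{\rho_i}=\Big\lceil\frac1{h_{i-1}}\Big\rceil,\quad h_i=\alpha\rho_i^\nu\quad(2\le i\le r+1).$$

Induction gives $cT^{-\nu^{i-r}/s}\le h_i\le(2rT)^{-\nu^{i-r}/s}$. Consequently,

$$\rho_i^{n_iD}\le\frac1{2rT}\ \ (i\le r),\qquad \rho_j\le h_i\ \ (j>i),\qquad h_{r+1}\ge cT^{-\nu/s}.\tag{5}$$

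*The random cascade.* For each stage $n$ in block $i$, divide $X$ into cubes of side $\rho_i$. Let $\theta_n$ be the center of a uniformly chosen cube, independently across stages. A control $x_n$ *hits* if $\|x_n-\theta_n\|_\infty<\rho_i/2$, and *misses* otherwise.

Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\psi\le1=\psi(0)$. Define the loss of stage $n$ by

$$\ell_n(v,x)=\begin{cases}4\alpha|x-\theta_n|^2&\text{if }i=1\text{ and }\nu>2,\\[2pt] h_i\big[1-\psi\big(v/\rho_i,\,(x-\theta_n)/\rho_i\big)\big]&\text{otherwise.}\end{cases}$$

Losses are nonnegative, $\ell_n(0,\theta_n)=0$, and a miss incurs loss at least $h_i$.

Let $\chi\in C_c^\infty(\mathbb R^d)$ equal $1$ on $[-1,1]^M\times X$. Write $y^1$ for the first coordinate of $y$ and $\mathbf e_1$ for the first unit vector, and put

$$f_n(y,x)=\chi(y,x)\big[\lambda y^1-\lambda^n\ell_n(\lambda^{1-n}y,x)\big]\mathbf e_1.$$

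Choose $\lambda\in(0,1]$ so that $\|\lambda\chi y^1\|_{\mathcal H}\le B/2$. By (H2), the other term has norm at most $C\alpha$, with $C$ independent of $\alpha$. Choosing $\alpha$ small makes every realization admissible.

Along any run, $y_n=-\lambda^n\Delta_n\mathbf e_1$, where

$$\Delta_0=0,\qquad\Delta_n=\Delta_{n-1}+\ell_n(-\Delta_{n-1}\mathbf e_1,x_n).$$

Indeed, $\Delta_n\le4\alpha ND\le1$, so the cutoff equals $1$ throughout. Thus $\max F=0$, and the regret of a control sequence is $\lambda^N\Delta_N$.

If a run misses in block $i$, its accumulated loss is at least $h_i$ from then on. By (5), every stage in a later block $j$ then incurs the constant loss $h_j$, whatever its hidden center is.

*Comparison with an uninformative interaction.* Fix the internal randomness of the policy. Consider a modified interaction in which, during batch $i$, all losses in blocks $j>i$ are replaced by the constants $h_j$.

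In this interaction, let $n$ be a stage of block $i$. The controls chosen for it in batch $i$ depend only on $\theta_1,\dots,\theta_{n-1}$, even for a closed-loop policy. Conditioning stage by stage, a given run of batch $i$ hits throughout block $i$ with probability at most $\rho_i^{n_iD}$. By (5) and a union bound, with probability at least $1/2$, every run of every batch $i$ misses somewhere in block $i$. On this event, induction over the observations shows that the modified and true interactions coincide.

The modified recommendation is independent of $\theta_N$. It therefore hits at stage $N$ with probability at most $\rho_{r+1}^D\le\alpha\le1/4$. Hence the true regret is at least $\lambda^Nh_{r+1}$ with probability at least $1/4$. Averaging over the internal randomness and using (5) proves the claim. ∎

**Proof of Theorem 4.1(b).** For $n<N$, take $f_n(y,x)=\lambda\chi(y,x)(x^1,y^1,\dots,y^{M-1})$, with $\lambda\in(0,1]$ small enough for admissibility. Since $N-1\ge M$, the reachable set of $y_{N-1}$ is the box $Y=\prod_{j=1}^M[0,\lambda^j]$.

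Place $2(T+1)$ disjoint cubes of side $\rho\ge cT^{-1/d}$ in $Y\times X$. Let the first coordinate of $f_N$ be a bump of height $c\rho^\nu$ in a uniformly chosen cube, and let the other coordinates vanish. This is admissible by (H2).

Against $f_N=0$, the evaluations and the recommendation meet at most $T+1$ cubes. With probability at least $1/2$, the bump is in none of them. The policy then behaves identically and has regret $c\rho^\nu$. ∎

## E Number of Batches

**Proof of Theorem 4.2.** We have $W_r\ge r$, so $(r+1)D/W_r\le2D$. The lower bound follows from Theorem 4.1(a) if $N\ge r+2$, and it is trivial otherwise.

For the upper bound, put

$$s=\frac{ND}{pS_r}+A+D,\qquad\delta_i=T^{-\nu^{i-r}/s},\qquad n_i=\Big\lfloor\frac{p(s\nu^{r-i}-A)}D\Big\rfloor.$$

Since $r\le S_r$ and $p\ge1$,

$$\sum_{i=1}^rn_i\ge\frac pD(sS_r-rA)-r\ge\frac{pS_r}D(s-A-D)=N.$$

Decrease the $n_i$, keeping them nonnegative, until their sum is $N$. In batch $i$, apply the sweep step with $n_i$ new stages and accuracy parameter $\bar\delta_i$, where

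$$\bar\delta_1=\delta_1,\qquad\bar\delta_{i+1}=C\bar\delta_i^{\,\nu}\log^N(e/\bar\delta_i)$$

and $C\ge1$ is the constant of Theorem 3.4. The first step starts from $n=0$ and needs no predictor.

For large $T$, induction gives $\delta_i\le\bar\delta_i\le\delta_i(\log T)^{C'}\le1$ for $i\le r+1$. Batch $i$ has size at most

$$C\bar\delta_i^{-A-n_iD/p}\le C\delta_i^{-s\nu^{r-i}}=CT.$$

The final predictor covers all stages and has accuracy

$$\bar\delta_{r+1}\le T^{-\nu/s}(\log T)^{C'}.\tag{6}$$

Hence $d_r\le s$.

Finally, $W_r=\nu S_r=pS_r$ when $\nu<2$. When $\nu>2$, we have $W_r\le3S_r=\frac32pS_r$ and $W_1=pS_1$. ∎

**Proof of Theorem 4.3.** If $d_r\le d$, Theorem 4.1(a) implies

$$N\le r+1+\frac{dW_r}D\le(2+3d)S_r\le\frac{(2+3d)\nu^r}{\nu-1}.$$

Thus $r^*(N)\ge\log_\nu N-O(1)$ for every $M$.

For the upper bounds, suppose that a predictor has accuracy $O(T^{-a})$ with $0<a\le\nu/d$. By Theorem 3.5, two more batches replace $a$ by $\min\{(1+\kappa)a,\nu/d\}$.

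For general $M$, start with a uniform grid of $O(T)$ points in $X^N$. Nearest-neighbor prediction has accuracy $O(T^{-1/(ND)})$. Since $D\le d$, it follows that

$$r^*(N)\le1+2\Big\lceil\frac{\log(\nu N)}{\log(1+\kappa)}\Big\rceil.$$

For $M=1$, start instead with $r_0=\lceil\log_\nu N\rceil+1$ sweep steps. Then $S_{r_0}\ge N$, so (6) holds with $s\le A+2D$. Since $\nu>1$, the accuracy is $O(T^{-1/(A+2D)})$. This exponent does not depend on $N$. A number of linearization steps depending only on $\nu$ and $D$ therefore raises it to $\nu/d$. ∎

## F Suspension Setting

**Proof of Theorem 5.1.** Consider single-use stocks first. Distinct available stocks descend from distinct evaluations of stage 1, so at most $(r-1)T$ stocks exist when a batch starts. A closed-loop policy without suspension can reproduce all of them during that batch by replaying their prefixes. It can therefore simulate the policy with suspension using at most $rT$ runs per batch. This changes only constants.

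Now let stocks be reusable, and put $w=T^{-1/d}$. Let $X'$ be a local design for $X$, and let $Y_0=\{0\}$. At stage $n$, evaluate $f_n$ on $Y_{n-1}\times X'$, and retain a local design $Y_n$ for the set of observed outputs. By Lemma 3.1, $|Y_n|\le Cw^{-M}=CT^{M/d}$, and each stage uses at most $Cw^{-M-D}=CT$ evaluations.

Let $R_n=y_n(X^n)$. We prove by induction that, for all $g\in C^\nu(\mathbb R^M)$,

$$\sup_{R_n}|g|\le C\Big(\max_{Y_n}|g|+w^\nu\|g\|_{C^\nu}\Big).\tag{7}$$

The case $n=0$ is immediate. Assume (7) for $n-1$, and let $G\in C^\nu(\mathbb R^d)$. Applying Lemma 3.1 in the control variable and then (7) in the output variable gives

$$\sup_{R_{n-1}\times X}|G|\le C\Big(\max_{Y_{n-1}\times X'}|G|+w^\nu\|G\|_{C^\nu}\Big).\tag{8}$$

Take $G=g\circ f_n$, for which $\|G\|_{C^\nu}\le C\|g\|_{C^\nu}$. The maximum on the right of (8) is then the maximum of $|g|$ over the observed outputs. By Lemma 3.1, it is bounded by the right-hand side of (7). This completes the induction.

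Finally, apply (8) to each coordinate of $f_n-\mu_n$, which vanishes on $Y_{n-1}\times X'$. By (1), the mean predictor has accuracy $Cw^\nu=CT^{-\nu/d}$. ∎
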